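# On Exact Learning from an Adversarial Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random walk online model (RWOnline) the teacher is an adversary who may change only one bit from each example to the next. Bentov's thesis shows that this restriction does not help the learner when the concept class has the "one variable override" property. We determine what remains of that equivalence for arbitrary classes.

A deterministic polynomial-time RWOnline learner with $q$ mistakes on $n$ variables always yields an ordinary online learner with $(1+o(1))\,q\log_2 n$ mistakes and time $n^{O(q)}$ per trial. The factor $\log_2 n$ is optimal. So is the exponent $O(q)$, if exponentially strong pseudorandom functions exist. We also give a natural class for which the equivalence fails. The functions $\lfloor a\cdot x+b\rfloor \bmod 2$, with arbitrary real coefficients, can be learned in polynomial time with $O(n^5)$ mistakes along *every* walk. Under the Learning with Errors assumption with polynomial modulus, they cannot even be weakly learned from independent uniform examples.

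# Chapter 1. Introduction and Overview

## 1.1 Introduction

Correlated examples can be more useful than independent ones, because two neighbouring points with different labels expose the effect of a single variable. Most algorithms that exploit this also need the walk to be random, so that it reaches informative points often enough.

We ask what closeness of successive examples is worth by itself. Our teacher knows the target and the learning algorithm, and steers the walk as it likes. Since it can reach any point within $n$ steps, one might expect it to be almost as strong as an unrestricted teacher. We show that this is true for the number of mistakes and, under standard hardness assumptions, false for the running time.

## 1.2 Previous Results

Bartlett, Fischer and Höffgen [BFH02] studied mistake bounds along adversarial walks. They gave efficient algorithms for boolean threshold functions, 2-term ring-sum expansions and 2-term DNF. All three classes are also learnable in Littlestone's Online model [L88].

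Bentov [B09] (see also [BB06]) compared the Online and RWOnline models with their random counterparts. These are UROnline, with independent uniform examples, and URWOnline, with a uniform random walk. Theorem 1 of [B09] concerns classes with the *one variable override* property: each target can be extended, within the class, by a new variable that switches between the target and a constant. For such a class, an RWOnline mistake bound $q(n)$ gives an Online mistake bound $4q(n+1)$, by an efficient simulation. Many standard classes have the property, and on this basis the thesis treats the two models as equivalent in practice. The theorem leaves open what happens for other classes.

For the *uniform* random walk more is known. DNF is PAC learnable from it [BMOS05], and further positive results appear in [JW14, CMM26]. The work closest to ours is that of Elbaz, Lee, Servedio and Wan [ELSW07]. From any one-way function they construct a class that is PAC learnable from a uniform random walk but not from independent uniform examples. That result concerns approximate learning and a random walk. We know of no earlier superpolynomial separation between RWOnline and Online.

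## 1.3 Our Results

We first remove the override hypothesis, at a price. For every class, a deterministic polynomial-time RWOnline learner with $q$ mistakes gives an Online learner with $(1+o(1))\,q\log n$ mistakes and time $n^{O(q)}$ per trial (Theorem 1). Sparse parities show that the factor $\log n$ is necessary.

We then show that the running time is also optimal. We construct classes that every walk teaches with at most $2k+1$ mistakes, and that contain an arbitrary polynomial-time function family with keys of $\Theta(k\log n)$ bits (Theorem 2). Here $k\le n^{1/10}$. This has three consequences.

- If exponentially strong pseudorandom functions exist, the time $n^{O(q)}$ cannot be improved to $n^{o(q)}$. A constant RWOnline mistake bound then implies Online learnability, while a bound that grows, however slowly, does not.
- RWOnline and Online learnability coincide for all polynomial-time evaluable classes if and only if all circuits are Online learnable. In particular they differ if DNF is not Online learnable, which is a hypothesis already used in [B09].
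- Relative to a random oracle, the lower bound $n^{\Omega(q)}$ is unconditional, and it holds even for weak learning under the uniform distribution (Theorem 3).

Our main example needs no oracle and is not purpose-built. Call $x\mapsto\lfloor a\cdot x+b\rfloor\bmod 2$ a *periodic halfspace*. This class contains all parities, all halfspaces, and the one-bit Learning with Rounding functions of Banerjee, Peikert and Rosen [BPR12]. We learn it in the RWOnline model deterministically, in polynomial time per trial, with $O(n^5)$ mistakes (Theorem 4). The bound depends neither on the coefficients nor on the length of the walk. Thus a standard weak pseudorandom function is predictable along every walk, even one chosen by an adversary who knows the key.

Under the Learning with Errors (LWE) assumption we therefore have

$$\text{RWOnline}\ \not\Rightarrow\ \text{UROnline},\qquad\text{and hence}\qquad \text{RWOnline}\ \not\Rightarrow\ \text{Online}.$$

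Compared with [ELSW07], the walk is adversarial, the learning is exact and the class is natural. Our assumption is stronger than theirs.

## 1.4 Outline

Chapter 2 gives the definitions and two quoted tools. Chapter 3 proves the general simulation and its optimality. Chapter 4 treats periodic halfspaces. Chapter 5 shows that, under LWE, two small enlargements of that class are no longer RWOnline learnable. Chapter 6 lists open questions.

# Chapter 2. Definitions and Models

We write $X_n=\{0,1\}^n$. Logarithms are to base 2, and $e_i$ is the $i$th unit vector.

## 2.1 Learning Models

At trial $t$ the learner receives $x^{(t)}\in X_n$, predicts $f(x^{(t)})$, and is told whether it erred. The models differ in how the examples are chosen.

**Online.** The teacher chooses them arbitrarily.

**RWOnline.** The teacher chooses them arbitrarily, subject to $\mathrm{Ham}(x^{(t)},x^{(t+1)})\le1$. We call such a sequence a *walk*.

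**UROnline.** They are independent and uniform.

A class is *learnable* in a model if some learner has a total number of mistakes and a time per trial that are polynomial in $n$ and the size of the target. Our algorithms are deterministic. Our computational lower bounds also cover randomized learners that meet their mistake bound with probability $2/3$.

A *predictor* under a distribution $\mathcal D$ receives $T$ independent labelled examples from $\mathcal D$ and guesses the label of one more. Its *advantage* is its success probability minus $1/2$. *Weak learning* means prediction in polynomial time with inverse polynomial advantage. We use the following standard conversion.

**Lemma 1.** Suppose that, on independent examples from $\mathcal D$, a learner makes at most $M$ mistakes with probability at least $2/3$, where $M\ge1$. Then running it for at most $10M$ trials gives a predictor with advantage at least $1/10$.

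*Proof.* Present the unlabelled point at a uniformly chosen trial among the first $10M$. The expected number of mistakes in those trials is at most $\frac23M+\frac13\cdot10M=4M$. So the error probability is at most $2/5$. □

## 2.2 Hardness Assumptions

A *function family* is a polynomial-time computable map $(s,z)\mapsto F_s(z)\in\{0,1\}$, defined for $s,z\in\{0,1\}^\lambda$ and every $\lambda$. It is an *exponentially strong pseudorandom function* if, for some $\gamma>0$ and all large $\lambda$, no oracle circuit of size $2^{\gamma\lambda}$ distinguishes $F_s$ with uniform $s$ from a random function with gap $1/20$.

An LWE sample in dimension $\kappa$ with modulus $Q$ is a pair $(z,\ z\cdot s+e\bmod Q)$. The secret $s\in\mathbb Z_Q^\kappa$ is uniform and common to all samples. The vector $z\in\mathbb Z_Q^\kappa$ is uniform, and $e$ is an independent discrete Gaussian of width $\Theta(\sqrt\kappa)$, truncated to $|e|\le\kappa$.

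The *LWE assumption* says that for every power of two $Q\le poly(\kappa)$, no polynomial-time algorithm distinguishes polynomially many samples from uniform pairs with non-negligible gap. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [R09, PRS17].

## 2.3 Two Quoted Results

**Fact 1** (Maass and Turán [MT94])**.** Halfspaces over $\{-K,\dots,K\}^N$ have a deterministic Online learner with $O(N^2\log(NK))$ mistakes and running time $poly(N,\log K)$.

**Fact 2** (Lenstra, Lenstra and Lovász [LLL82, Proposition 1.39])**.** Given $\alpha\in\mathbb Q^N$ and a rational $0<\varepsilon<1$, one can find in polynomial time $p\in\mathbb Z^N$ and an integer $r$ with
$$\|p-r\alpha\|_\infty\le\varepsilon,\qquad 1\le r\le 2^{N(N+1)/4}\varepsilon^{-N}.$$

# Chapter 3. RWOnline versus Online

## 3.1 A Simulation for Every Class

An Online learner can join its examples by a walk, but it lacks the labels of the intermediate points. In [B09] the override variable supplies them. Here we instead guess the trials at which the RWOnline learner errs. This way of building experts is due to Ben-David, Pál and Shalev-Shwartz [BPS09].

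**Theorem 1.** Let $n\ge4$ and $q\ge1$. Suppose a class on $X_n$ has a deterministic RWOnline learner **A** with at most $q$ mistakes and time $\tau$ per trial. Then it has an Online learner with at most
$$q\,(\log n+2\log\log n+4)$$
mistakes and time $n^{O(q)}poly(\tau)$ per trial.

*Proof.* Put $h=\lceil\log n+2\log\log n\rceil+3$ and $L=qh$. Since $h\le2\log^2n$, we have $enh<8n\log^2n\le2^h$. Therefore
$$\sum_{j\le q}\binom{nL}{j}\le\Big(\frac{enL}{q}\Big)^q<2^L.\tag{3.1}$$

The *segment* from $z$ to $x$ consists of the $n$ points $(x_1,\dots,x_i,z_{i+1},\dots,z_n)$, for $i=1,\dots,n$. The *walk through* $z^1,\dots,z^j$ is the concatenation of the segments from $0^n$ to $z^1$, from $z^1$ to $z^2$, and so on.

An *expert* is a set $E\subseteq\{1,\dots,nL\}$ of size at most $q$. It labels a walk by running **A** and reporting a mistake exactly at the trials in $E$. Its label at trial $t$ is the prediction of **A**, negated if $t\in E$. If **A** ever exceeds time $\tau$, the expert outputs 0 from then on.

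The Online learner stores the points $z^1,\dots,z^j$ on which it has erred. An expert is *alive* if, on the walk through these points, its labels at trials $n,2n,\dots,jn$ are $f(z^1),\dots,f(z^j)$. Given $x$, the learner runs the living experts on the walk through $z^1,\dots,z^j,x$ and predicts the majority of their last labels.

Each mistake kills at least half of the living experts. By (3.1), none would be alive after $L$ mistakes. But let $E^*$ be the set of trials at which **A**, given truthful feedback, errs on the walk through $z^1,\dots,z^L$. Then $|E^*|\le q$, and $E^*$ labels that whole walk correctly, so it is alive. Hence there are fewer than $L$ mistakes.

A trial simulates fewer than $2^L=n^{O(q)}$ experts, each for at most $nL$ trials. □

The number of mistakes is optimal, by the following elementary observation.

**Lemma 2.** Parities of at most $q$ variables can be learned with $q+1$ mistakes in the RWOnline model. Every deterministic Online learner for them can be forced to make $q\lfloor\log(n/q)\rfloor$ mistakes.

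*Proof.* Along a walk, predict that the label changes exactly when the flipped variable has changed it before. Every mistake after the first trial reveals a new relevant variable.

For the lower bound take $q$ disjoint groups of $2^h$ variables, where $h=\lfloor\log(n/q)\rfloor$, and index each group by $h$-bit strings. For each group and each $j\le h$, take the point whose ones are the variables of that group with $j$th index bit 1. Parities with one variable from each group shatter these $qh$ points. □

For $q\to\infty$ with $q=n^{o(1)}$, the ratio of the two bounds is $(1-o(1))\log n$.

## 3.2 A Class that Every Walk Teaches

We turn to the running time. Let $n$ be sufficiently large and $1\le k\le n^{1/10}$. Set
$$w=\lfloor\tfrac1{10}\log n\rfloor,\quad \lambda=kw,\quad R=k2^w+1,\quad P=k+1,\quad m=\lfloor n/k\rfloor.$$
Then
$$RP\le4n^{0.3},\qquad m\ge n^{0.9}/2,\qquad 2^\lambda\ge n^{k/11}.\tag{3.2}$$

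**Theorem 2.** For every function family $F$ there is a polynomial-time evaluable class $W_{n,k}(F)=\{f_s: s\in\{0,1\}^\lambda\}$ on $X_n$ with the following properties.

1. It has an RWOnline learner with at most $2k+1$ mistakes and time $poly(n)$ per trial.
2. There is a polynomial-time map $z\mapsto x(z)$ such that $f_s(x(z))=F_s(z)$ for all $s,z\in\{0,1\}^\lambda$.

The construction leaves the teacher two options. A walk that stays in a small region sees only $k+1$ values of $F_s$. A walk that leaves the region reveals $s$ through the positions of $k$ label changes. The idea of masking a key so that it appears only in differences of neighbouring labels is from [ELSW07].

**The class.** Identify $\{0,1\}^\lambda$ with $\{0,\dots,2^w-1\}^k$. A key $s$ determines, and is determined by, its set of $k$ *marks*
$$S=\{(j-1)2^w+s_j+1:\ 1\le j\le k\}\subseteq\{1,\dots,R-1\}.$$
Take $k$ disjoint blocks of $m$ variables. Let $y_i$ be the number of ones of $x$ in block $i$, and write $y_i=Ru_i+r_i$ with $0\le r_i<R$.

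For $u\in\mathbb Z^k$, let $j(u)$ be the least $j\in\{0,\dots,k\}$ that is congruent modulo $P$ to none of $u_1,\dots,u_k$. It exists because there are $k+1$ residues. Define
$$\mathrm{idx}(u)=\Big(\Big\lfloor\frac{u_i-j(u)}{P}\Big\rfloor\bmod2^w\Big)_{i=1}^k\ \in\{0,1\}^\lambda,$$
$$f_s(x)=F_s(\mathrm{idx}(u))+\sum_{i=1}^k\big|S\cap\{1,\dots,r_i\}\big|\pmod 2.$$

An ordinary grid would have $2^k$ cells meeting at a corner. The shifted grids in $\mathrm{idx}$ reduce this to $k+1$. Rounding schemes of this kind are known, see [HK18, VDPRV22].

**Lemma 3.** If the vectors of $U\subseteq\mathbb Z^k$ pairwise differ by at most 1 in each coordinate, then $\mathrm{idx}$ takes at most $k+1$ values on $U$.

*Proof.* Let $u,u'\in U$ have $j(u)=j(u')=j$. The integers $u_i-j$ and $u'_i-j$ differ by at most 1, and neither is a multiple of $P$. So they have the same quotient by $P$. Thus $j(u)$ determines $\mathrm{idx}(u)$ on $U$. □

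A step that changes some $y_i$ is of one of two types.

- In an *inner step at $r$*, the vector $u$ is fixed and $r_i$ moves between $r-1$ and $r$. The label changes if and only if $r\in S$.
- In a *crossing step*, $u$ becomes $u'$ and $r_i$ moves between $R-1$ and $0$. The label changes by $k+F_s(z)+F_s(z')\pmod 2$, where $z=\mathrm{idx}(u)$ and $z'=\mathrm{idx}(u')$.

> **MARK-L:**
> 1. Let $S'\leftarrow\emptyset$, and let $G$ be the empty graph on $\{0,1\}^\lambda$, stored as a list of edges. Predict arbitrarily at the first trial.
> 2. At each later trial, as long as $|S'|<k$:
>    - (a) If no $y_i$ changed, repeat the previous label.
>    - (b) On an inner step at $r$, predict a change if and only if $r\in S'$. On a mistake, add $r$ to $S'$.
>    - (c) On a crossing step, take $F_s(z)\oplus F_s(z')$ to be the XOR of the edge labels on a path from $z$ to $z'$ in $G$, or 0 if there is no path. Predict accordingly. On a mistake, add the edge $\{z,z'\}$, labelled with the true value.
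> 3. Once $|S'|=k$, recover $s$ and predict by $f_s$.

Figure 3.1: The MARK-L Algorithm

## 3.3 Correctness of MARK-L

*Proof of Theorem 2.* Each mistake in (2b) finds a new mark, so there are at most $k$ such mistakes. Moreover, a mark enters $S'$ the first time the walk makes an inner step at it.

Before $u_i$ takes a third value, $y_i$ must traverse an entire interval $\{Ra,\dots,Ra+R-1\}$. This involves an inner step at every $r\in\{1,\dots,R-1\}$, so it reveals all the marks. Hence, over the first trial and all trials handled by step 2, each $u_i$ takes at most two adjacent values. By Lemma 3, at most $k+1$ vertices of $G$ occur in these trials.

The edge labels of $G$ are correct, so every mistake in (2c) joins two components. There are at most $k$ such mistakes. Together with the first trial, the total is at most $2k+1$.

For the second property, let $x(z)$ have exactly $R(Pz_i+1)$ ones in block $i$. This is possible because $RP2^w\le m$ by (3.2). Then $r_i=0$ and $u_i=Pz_i+1$. So $j(u)=0$, $\mathrm{idx}(u)=z$, and $f_s(x(z))=F_s(z)$. □

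## 3.4 Lower Bounds

**Corollary 1.** Let $F$ be an exponentially strong pseudorandom function. There are constants $c,c'>0$ such that, for all large $n$ and all $1\le k\le n^{1/10}$, an Online learner for $W_{n,k}(F)$ with mistake bound $M\ge1$ and time $\tau$ per trial has $M\tau\ge n^{ck-c'}$.

*Proof.* Apply Lemma 1 to the distribution of $x(z)$ for uniform $z$. Label the examples by an oracle, and accept if the prediction is correct. This is an oracle circuit of size $poly(n,M\tau)$, whose random bits can be fixed without reducing its gap.

It accepts $F_s$ with probability at least $3/5$. It accepts a random function with probability at most $1/2+10M2^{-\lambda}$. So either $M>2^\lambda/200$, or the size of the circuit exceeds $2^{\gamma\lambda}$. Now use $2^\lambda\ge n^{k/11}$. □

**Corollary 2.** The following are equivalent.

1. Every polynomial-time evaluable class that is RWOnline learnable is Online learnable.
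2. The class of all boolean circuits is Online learnable.

*Proof.* A polynomial-time evaluable class has circuits of polynomial size, so (2) implies (1).

Conversely, let $F_s(z)$ be the value at $z$ of the circuit encoded by $s$. We allow padding and let invalid encodings compute 0. Take $k=\lfloor n^{1/10}\rfloor$, so that $\lambda\ge n^{1/10}$ for large $n$. By (1), $W_{n,k}(F)$ is Online learnable. Through the map $x(z)$, we learn every circuit with at most $\lambda$ inputs and description length at most $\lambda$, with $poly(n)$ mistakes and time. If the size of the target is unknown, double $n$ and restart whenever these bounds are exceeded. □

These corollaries use specially chosen examples. When $F$ is a random oracle, uniform examples are just as hard.

**Theorem 3.** Let $F$ be a uniformly random oracle and $s$ a uniform key. A predictor for $f_s$ under the uniform distribution, with $T\ge1$ examples and $T$ oracle queries, has average advantage at most $2T^2n^{-k/11}$.

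*Proof.* We first show that $\mathrm{idx}(u)$ is well spread. Each $y_i$ is binomial, so its distribution is unimodal with point probabilities at most $1/\sqrt m$.

A residue class modulo any $N$ therefore has probability at most $1/N+2/\sqrt m$. Indeed, set aside the member of the class nearest to the mode on each side. Every other member has at most the average probability of the $N$ consecutive values that start at it and run towards the mode. These runs are disjoint.

For fixed $j$ and $z_i$, the event $\lfloor(u_i-j)/P\rfloor\equiv z_i\pmod{2^w}$ is a union of $RP$ residue classes of $y_i$ modulo $RP2^w$. By (3.2) its probability is at most $2^{-w}+2RP/\sqrt m\le2^{1-w}$. The blocks are independent, so summing over $j$ gives, for every $z$,
$$\Pr(\mathrm{idx}(u)=z)\le(k+1)2^{(1-w)k}\le n^{-k/11}.$$
Hence the $T+1$ points have distinct indices, except with probability at most $T^2n^{-k/11}$.

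Fix points with distinct indices. Their labels are independent fair bits, independent of $s$ and of the rows $F_{s'}$ with $s'\ne s$. In the predictor's oracle only, replace the row $F_s$ by a fresh random row. The run is unchanged unless that row is queried.

In the modified experiment, the predictor's view is independent of $s$ and of the hidden label. It therefore succeeds with probability $1/2$, and queries row $s$ with probability at most $T2^{-\lambda}$. Its original advantage is at most $T^2n^{-k/11}+T2^{-\lambda}\le 2T^2n^{-k/11}$. □

MARK-L uses $F$ only as an oracle. So by Lemma 1, no relativizing simulation improves the time in Theorem 1 to $n^{o(q)}$, even if it only has to produce a UROnline learner.

# Chapter 4. RWOnline versus UROnline

## 4.1 Learning Periodic Halfspaces

**Definition 1.** $\mathrm{PER}_n$ is the class of functions $f(x)=\lfloor a\cdot x+b\rfloor\bmod2$ on $X_n$, where $a\in\mathbb R^n$ and $b\in\mathbb R$.

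Taking $a\in\{0,1\}^n$ gives the parities. The halfspace $[v\cdot x\ge\theta]$ equals $\lfloor1+\varepsilon(v\cdot x-\theta)\rfloor$ for small $\varepsilon>0$.

**Theorem 4.** $\mathrm{PER}_n$ has a deterministic RWOnline learner with $O(n^5)$ mistakes and time $poly(n)$ per trial.

Call $\ell(x)=\lfloor a\cdot x+b\rfloor$ the *level* of $x$. If the learner knew the levels, each example would give linear inequalities in $a$ and $b$. As in phase unwrapping [I82], one may try to recover the levels by counting label changes along the walk. There are two obstacles.

First, a label change does not tell whether the level went up or down. We will not try to find out. We represent the level as an unknown linear form in known counters, and let a halfspace learner absorb its coefficients.

Second, the teacher may drive these counters to infinity by walking in cycles, which would make the mistake bound grow with time. We therefore shrink the counters while preserving the value of the unknown form. This use of Diophantine approximation follows Frank and Tardos [FT87].

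**Lemma 4.** Let $K=K(N)=4N\cdot2^{N^2}(4N)^N$. Given $c\in\mathbb Z^N$ with $\|c\|_\infty=K$, one can compute in time $poly(N)$ a vector $c'\in\mathbb Z^N$ with $\|c'\|_\infty<K$ such that
$$\sigma\cdot c'=\sigma\cdot c\quad\text{for every }\sigma\in\mathbb Z^N\text{ with }\|\sigma\|_1\le N\text{ and }|\sigma\cdot c|\le N.$$

*Proof.* Apply Fact 2 with $\alpha=c/K$ and $\varepsilon=1/(4N)$. It returns $p$ and $r$ with $1\le r\le K/(4N)$. For every $\sigma$ as in the statement,
$$|\sigma\cdot p|\le\frac rK|\sigma\cdot c|+\varepsilon\|\sigma\|_1\le\frac14+\frac14.$$
Since $\sigma\cdot p$ is an integer, it is 0.

Put $t=\lfloor K/r\rfloor$ and $c'=c-tp$. Then $\sigma\cdot c'=\sigma\cdot c$, and
$$\|c'\|_\infty\le\Big\|c-\frac{tr}Kc\Big\|_\infty+t\Big\|\frac rKc-p\Big\|_\infty\le(K-tr)+K\varepsilon<\frac K{2N}.\qquad\square$$

> **PER-L:**
> 1. Let $K\leftarrow K(n)$ and $c\leftarrow0\in\mathbb Z^n$. For each $i\in\{1,\dots,n\}$ and $d\in\{+1,-1\}$, start a copy $H_{i,d}$ of the learner of Fact 1 over $\{-K,\dots,K\}^{2n}$.
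> 2. Predict arbitrarily at the first trial.
> 3. At each later trial, let $x$ be the previous example and $x'$ the current one. If $x'=x$, predict $f(x)$. Otherwise write $x'=x+de_i$ and do the following.
>    - (a) Obtain the prediction $\beta$ of $H_{i,d}$ on the point $(x',c)$. Predict $f(x)\oplus\beta$.
>    - (b) Tell $H_{i,d}$ that the correct label was $f(x)\oplus f(x')$.
>    - (c) If $f(x')\ne f(x)$, set $c_i\leftarrow c_i+d$.
>    - (d) If $\|c\|_\infty=K$, replace $c$ by the vector $c'$ of Lemma 4.

Figure 4.1: The PER-L Algorithm

## 4.2 Correctness of PER-L

Adding an even integer to $a_i$ does not change $f$, so we may assume that $-1<a_i\le1$. Let $\sigma_i=1$ if $a_i\ge0$, and $\sigma_i=-1$ otherwise.

A step $x'=x+de_i$ changes $a\cdot x$ by at most 1, in the direction $d\sigma_i$. So the level changes by $0$ or by $d\sigma_i$. Since the label is the parity of the level,
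$$\ell(x')-\ell(x)=\begin{cases}d\sigma_i&\text{if }f(x')\ne f(x),\\0&\text{otherwise.}\end{cases}\tag{4.1}$$

Write $\ell_1=\ell(x^{(1)})$. We claim that at the end of every trial, with $x$ the latest example,
$$\|c\|_\infty<K\qquad\text{and}\qquad\ell(x)=\ell_1+\sigma\cdot c.\tag{4.2}$$

This holds after the first trial. Step (3c) maintains the equality by (4.1), and increases $\|c\|_\infty$ by at most 1. Any two values of $a\cdot x$ on $X_n$ differ by at most $n$, and hence so do any two levels. Thus $|\sigma\cdot c|\le n$ when step (3d) is reached. Also $\|\sigma\|_1=n$. By Lemma 4, step (3d) restores the inequality and keeps the equality. This proves (4.2).

Now consider a call to $H_{i,d}$ on $(x',c)$. By (4.1) and (4.2), the label $f(x)\oplus f(x')$ equals
$$\begin{aligned}
&[\,a\cdot x'-\sigma\cdot c\ \ge\ \ell_1+1-b\,]&&\text{if }d\sigma_i=+1,\\
&[\,a\cdot x'-\sigma\cdot c\ <\ \ell_1-b\,]&&\text{if }d\sigma_i=-1.
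\end{aligned}$$
For fixed $i$ and $d$, the same line applies throughout the run, with the same coefficients. So all examples given to $H_{i,d}$ are labelled by a single halfspace over $\{-K,\dots,K\}^{2n}$.

## 4.3 Complexity of PER-L

Since $\log K=O(n^2)$, Fact 1 shows that each $H_{i,d}$ makes $O(n^4)$ mistakes and runs in time $poly(n)$. After the first trial, PER-L errs only when one of these $2n$ learners errs. The total is $O(n^5)$. The counters have $O(n^2)$ bits each, so the remaining work per trial is polynomial. This proves Theorem 4. □

## 4.4 Hardness under the Uniform Distribution

The other half of the separation is the rounding argument of [BPR12]. We include it to show that a polynomial modulus suffices here.

**Theorem 5.** Under the LWE assumption, periodic halfspaces are not weakly learnable under the uniform distribution. Consequently they are neither UROnline nor Online learnable.

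*Proof.* Suppose that a polynomial-time predictor uses $T=n^c$ examples and has advantage $1/T$, for a constant $c$. Given a large dimension $\kappa$, let $Q$ be the least power of two with $Q\ge16\kappa^{4c+1}$. Put $n=\kappa\log Q\le\kappa^2$, so that $Q\ge16\kappa T^2$.

Identify $z\in\mathbb Z_Q^\kappa$ with its $n$ bits $z_{ij}$, where $z_i=\sum_j2^jz_{ij}$. The top bit of $z\cdot s\bmod Q$ is
$$g_s(z)=\Big\lfloor\sum_{i,j}\frac{2^{j+1}s_i}{Q}\,z_{ij}\Big\rfloor\bmod2,$$
which is a member of $\mathrm{PER}_n$ with a description of polynomial size.

Take $T+1$ samples $(z,v)$ and label each $z$ by the top bit of $v$. Run the predictor on the first $T$, and accept if it predicts the last label. On uniform pairs we accept with probability exactly $1/2$.

On LWE samples, $s$ has an odd coordinate except with probability $2^{-\kappa}$. In that case $z\cdot s$ is uniform modulo $Q$, and the noise changes its top bit with probability at most $2\kappa/Q$. So all the labels agree with $g_s$, except with probability at most $2\kappa(T+1)/Q\le1/(4T)$. We then accept with probability at least $1/2+3/(4T)-2^{-\kappa}$, which contradicts the assumption.

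The last sentence of the theorem follows from Lemma 1. □

Since a uniform random walk is a walk, Theorems 4 and 5 also separate URWOnline from UROnline under LWE. In [B09] that separation rests on the hardness of learning juntas.

## 4.5 Extension to Longer Steps

If successive examples may differ in up to $\Delta$ bits, then $\mathrm{PER}_n$ can be learned with $n^{O(\Delta)}$ mistakes and $n^{O(\Delta)}$ time per trial.

To see this, note that there are $J\le(2n+1)^\Delta$ possible differences $v=x'-x$. For each, write $a\cdot v=2\nu_v+\rho_v$ with $\nu_v\in\mathbb Z$ and $-1<\rho_v\le1$. Let $\sigma_v=1$ if $\rho_v\ge0$, and $\sigma_v=-1$ otherwise. A step by $v$ changes the level by $2\nu_v$, plus $\sigma_v$ if the label changes.

Keep two counters for each $v$: the number of steps by $v$, and the number of those that changed the label. Then $\ell(x)-\ell_1$ is a fixed integer linear form in the counters. Since $|2\nu_v|\le\Delta+1$, its coefficients have $\ell_1$-norm at most $N=(\Delta+2)J\ge n$. Lemma 4 applies after padding the counters to dimension $N$.

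For fixed $v$, the label changes exactly when $a\cdot x'+b\ge\ell(x)+2\nu_v+1$ if $\sigma_v=1$, and exactly when $a\cdot x'+b<\ell(x)+2\nu_v$ if $\sigma_v=-1$. Each condition is a halfspace in $x'$ and the counters. So one learner from Fact 1 for each $v$ suffices. □

# Chapter 5. RWOnline Limitations

Theorem 4 does not extend to combinations of two periodic halfspaces, or from linear to quadratic polynomials. Either change lets the teacher use an override variable.

**Theorem 6.** Under the LWE assumption, the following classes are not RWOnline learnable.

1. The functions $g\circ h$, where $g,h$ are periodic halfspaces and $\circ$ is any fixed binary gate that depends on both inputs.
2. The functions $\lfloor p(x)\rfloor\bmod2$, where $p$ is a real polynomial of degree at most 2.

*Proof.* Periodic halfspaces are closed under negation, and negating the output does not affect learnability. So in (1) we may assume that the gate is $\wedge$ or $\oplus$.

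Let $f(x)=\lfloor a\cdot x+b\rfloor\bmod2$. We claim that each class contains $x_{n+1}\wedge f(x)$.

- For $\wedge$, the variable $x_{n+1}$ is itself a periodic halfspace.
- For $\oplus$, put $y=(a\cdot x+b)/2$. The sum $\lfloor y\rfloor+\lfloor y+x_{n+1}/2\rfloor$ is even when $x_{n+1}=0$, and equals $\lfloor2y\rfloor$ when $x_{n+1}=1$.
- For (2), take $p=x_{n+1}(a\cdot x+b)$.

Now apply the simulation in Theorem 1 of [B09]. To move between two arbitrary examples of $f$, set $x_{n+1}=0$, walk to the new point while reporting the label 0, and set $x_{n+1}=1$. An RWOnline learner for either class thus gives an Online learner for $\mathrm{PER}_n$, contrary to Theorem 5. □

# Chapter 6. Open Questions

Corollary 2 separates RWOnline from Online under the weakest possible assumption, whereas our separation from UROnline uses LWE or a random oracle. Do one-way functions suffice? The proof of Theorem 3 does not carry over to an arbitrary pseudorandom function, because there $F_s$ masks information about its own key.

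A periodic halfspace colours two equal arcs of a circle, and (4.1) depends on their being equal. If one arc is shorter, a single step can jump over it without changing the label. We do not know whether the class is RWOnline learnable for any fixed unequal ratio of lengths.

Finally, we have not optimized the bound $O(n^5)$, and the best mistake bound achievable in polynomial time remains open.
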